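\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Amin}{A_{\min}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{The Trellis Complexity of Fixed-Rate Shaping Codes for Uniform Sources and Finite-State Channels with Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shaping code writes data on a noiseless channel so as to keep the average symbol cost small. The least average cost at a given rate is known, and we ask how many decoder states are needed to come within $\varepsilon$ of it. We consider a uniform source, a cost-diverse finite-state channel, a rate in the interior of the capacity-cost curve, and decoders that may vary with time but must deliver data at a fixed rate with bounded lag. The encoder is unrestricted. We show that the answer is $\Theta(\varepsilon^{3/2}\exp(\pi\sigma/\sqrt{2S\varepsilon}))$, where $S$ is the slope of the capacity-cost curve and $\sigma^2$ is the information variance of the maxentropic chain. When the channel forbids no sequence, trellis shaping with a time-varying linear convolutional code attains this order, and one decoder serves all such channels over a given field. The same law holds for trellis quantization of a uniform source over a finite field under a difference distortion measure, and for the $M$-algorithm on a random tree with uniform labels from a finite set.
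\end{abstract}

\section{Introduction}

Shaping codes trade rate for cost. The cost may be the energy of a transmitted signal, the wear of a flash memory cell, or the time taken to synthesize a DNA strand. It often depends on neighboring symbols, and the channel is then modeled by a directed graph with costs on its edges. Liu, Li, Huang, and Siegel~\cite{LLHS} studied shaping codes for such channels. They related the expansion factor of a code to its minimum average cost, and they approached the minimum with generalized Varn codes. Their bound on the excess total cost is inversely proportional to the logarithm of the size of the code tree. In this paper, we determine the best possible trade-off between excess cost and decoder size for fixed-rate codes and uniform sources.

The limiting cost is that of a maxentropic Markov chain~\cite{MR,JH}. Fixed-rate encoders that approach it were built by state splitting in~\cite{KN}; see also~\cite{SS}. For block distribution matchers of length $n$, the loss per symbol has order $(\ln n)/n$~\cite{SG,Kramer}. Forney's \emph{trellis shaping}~\cite{Forney} takes a different route. The data are the syndrome of a convolutional code, and the encoder runs the Viterbi algorithm to find the cheapest sequence with that syndrome. The same search underlies trellis source coding~\cite{VO} and trellis coded quantization~\cite{MF}. Viterbi and Omura~\cite{VO} proved that time-varying trellis codes approach the rate-distortion limit as the number $N$ of states grows. We are not aware of an earlier determination of the optimal speed of convergence, either for trellis shaping or for trellis quantization.

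A related question has been studied in statistical physics. Brunet and Derrida~\cite{BD} predicted that limiting a branching population to $N$ members changes the speed of its front by an amount of order $(\ln N)^{-2}$. B\'erard and Gou\'er\'e~\cite{BG} proved this for branching random walks. Brunet, Derrida, Mueller, and Munier~\cite{BDMM} predicted that $\ln N$ should be corrected to $\ln N+3\ln\ln N$. Berestycki, Berestycki, and Schweinsberg~\cite{BBS} analyzed branching Brownian motion in a strip of the corresponding width. Maillard~\cite{Maillard} obtained the correction for the $N$-particle Brownian model on the time scale $(\ln N)^3$, starting from suitable configurations. We borrow the strip, the sine-shaped weights, and the use of moment estimates from this literature. Its theorems do not apply to codes, because the survivors in an arbitrary trellis are dependent.

We prove that the least excess cost of a fixed-rate code with a time-varying $N$-state decoder is
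\begin{equation}\label{eq:law}
\frac{\pi^2\sigma^2}{2S(\ln N+3\ln\ln N)^2}+O\Big(\frac1{(\ln N)^3}\Big).
\end{equation}
This holds for every cost-diverse channel and every rate in the interior of its capacity-cost curve. It is precise enough to give the required number of states up to a constant factor. The lower bound covers nonlinear decoders and encoders with unlimited memory and look-ahead. Its proof uses a potential function that needs no independence between survivors. The upper bound uses only pairwise independence, which linear codes provide. Thus, on channels without forbidden sequences, no fixed-rate scheme can save more than a constant factor in decoder states over trellis shaping. We make no claim about variable-length codes or nonuniform sources, and our constructions are not time-invariant.

In Section~\ref{sec:model}, we define the channels and codes and state the main theorem. In Section~\ref{sec:walk}, we estimate the probability that the cost of a path stays in a strip. In Section~\ref{sec:lower}, we prove the lower bound. In Section~\ref{sec:design}, we design codes that meet it. In Section~\ref{sec:quant}, we establish~\eqref{eq:law} for trellis quantization and for tree search. The latter result confirms the prediction of~\cite{BDMM} for branching random walks whose displacements are uniform on a finite multiset.

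\section{Finite-State Costly Channels and Synchronous Codes}\label{sec:model}

\subsection{Minimum average cost at a given rate}

A \emph{finite-state costly channel} is an irreducible finite directed graph $\mathcal H=(\mathcal V,\mathcal E)$ with an initial vertex $v_0$ and a cost $w(e)\ge0$ on each edge. Parallel edges are allowed. Edges carry labels from a finite field $\F$, and edges leaving the same vertex have distinct labels. Every graph has such a labeling when $\F$ is large enough. The channel is \emph{complete} if $|\F|$ edges leave each vertex, so that no label sequence is forbidden. We assume that the channel is \emph{cost-diverse}: some two paths with the same length and endpoints have different costs.

\begin{example}
The flash memory channel of~\cite{LLHS} assigns a cost to each window of three bits. It is a complete, cost-diverse channel over $\F_2$ with four vertices. A pulse-amplitude constellation with $|\F|$ points and energy costs is a complete channel with one vertex.
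\end{example}

All logarithms are natural. Let $D(S)$ be the matrix with entries $D(S)_{vv'}=\sum_{e:v\to v'}\ee^{-Sw(e)}$. Denote its Perron root by $\lambda(S)$ and a positive right eigenvector by $\rho$. The maxentropic chain has transition probabilities
\[
q(e)=\frac{\ee^{-Sw(e)}\rho_{v'}}{\lambda(S)\rho_v},\qquad e:v\to v'.
\]
Its average cost, entropy rate, and information variance are
\[
\Amin=-(\ln\lambda)'(S),\qquad R=\ln\lambda(S)+S\Amin,\qquad \sigma^2=S^2(\ln\lambda)''(S).
\]
We fix $S>0$ throughout. Cost diversity gives $\sigma^2>0$ and $0<R<\ln\lambda(0)$. The number $\Amin$ is the minimum average cost at rate $R$~\cite{MR,JH,LLHS}, and the values $S>0$ trace out the interior of the capacity-cost curve. We put $r=R/\ln|\F|\in(0,1)$, so that the expansion factor is $1/r$.

Define $\xi(e)=-\ln q(e)-R$. Extend $w$ and $\xi$ to paths by addition, and $q$ by multiplication. A path $\alpha$ of length $n$ satisfies
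\begin{equation}\label{eq:xi}
q(\alpha)=\ee^{-Rn-\xi(\alpha)},\qquad \xi(\alpha)=S\big(w(\alpha)-n\Amin\big)+O(1).
\end{equation}

\subsection{Codes with $N$-state decoders}

The source symbols $u_1,u_2,\ldots$ are independent and uniform on $\F$. A \emph{schedule with lag $b$} is a sequence of integers $0=m_0\le m_1\le\cdots$ with $|m_t-rt|\le b$. An \emph{$N$-state decoder} has a fixed initial state $s_0$ and at most $N$ possible states at each time. At step $t$, it reads the label $a_t$. It then computes $s_t$ and $m_t-m_{t-1}$ output symbols as a function of $(t,s_{t-1},a_t)$. A path of length $t$ from $v_0$ is \emph{consistent} if its labels decode to $u_1,\ldots,u_{m_t}$.

A \emph{synchronous code} of length $n$ consists of such a decoder and an arbitrary encoder that assigns a consistent path of length $n$ to every source word of length $m_n$. Its average cost is the expected cost of that path divided by $n$. Let $A(N)$ be the lower limit, as $n\to\infty$, of the least average cost of a synchronous code with lag $b$ and an $N$-state decoder.

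The decoder is \emph{linear} if its states are vectors over $\F$ and its maps are linear. The label sequences that decode to zero then form a time-varying convolutional code, and the source word selects a coset. Choosing the cheapest member of that coset is trellis shaping.

We use the notation
\[
W=\ln N+3\ln\ln N,\qquad \beta(L)=\frac{\pi^2\sigma^2}{2L^2}.
\]
The constants $c,C$ and those implied by $O$, $\lesssim$, and $\asymp$ depend only on the labeled channel, $S$, and $b$, unless stated otherwise.

\begin{theorem}\label{thm:main}
Consider a uniform source, a cost-diverse channel, and $S>0$. There is a constant $b_0$, equal to $1$ for a complete channel, such that for every fixed $b\ge b_0$,
\begin{equation}\label{eq:main}
A(N)=\Amin+\frac{\pi^2\sigma^2}{2SW^2}+O(W^{-3})\qquad(N\to\infty).
\end{equation}
Consequently, the least $N$ with $A(N)\le\Amin+\varepsilon$ satisfies
\begin{equation}\label{eq:states}
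N(\varepsilon)\asymp\varepsilon^{3/2}\exp\Big(\frac{\pi\sigma}{\sqrt{2S\varepsilon}}\Big)\qquad(\varepsilon\to0).
\end{equation}
For a complete channel, both statements remain true when the decoder is required to be linear.
\end{theorem}

Equation~\eqref{eq:main} follows from Theorems~\ref{thm:lower}, \ref{thm:linear}, and~\ref{thm:general} below. It says that the critical value of $W$ is $\pi\sigma/\sqrt{2S\varepsilon}+O(1)$. Since $N\asymp\ee^W/W^3$, this gives~\eqref{eq:states}.

\section{Path Costs: A Random Walk Approach}\label{sec:walk}

Let $L$ be large, and write $\beta=\beta(L)$ in this section. Draw a path $e_1e_2\cdots$ from the chain $q$, starting at a vertex $v$, and define its \emph{positions} by
\[
z_t=z+\xi(e_1\cdots e_t)-\beta t.
\]
The steps are bounded by $B=1+\max_e|\xi(e)|$. The walk is \emph{alive} at time $\ell$ if $z_0,\ldots,z_\ell\in[0,L]$. Put
\[
d(z)=1+\max\{0,\min\{z,L-z\}\}.
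\]

\subsection{Sine-shaped test functions}

\begin{lemma}\label{lem:sine}
There are real functions $\psi^\pm$ on $\mathcal V\times\mathbb R$ and numbers $\gamma^\pm=\exp(-\beta+O(L^{-3}))$ such that
\begin{equation}\label{eq:eigen}
\sum_{v'}\sum_{e:v\to v'}q(e)\,\psi^\pm(v',z+\xi(e)-\beta)=\gamma^\pm\psi^\pm(v,z).
\end{equation}
For $-B\le z\le L+B$, we have $\psi^+\asymp d(z)$ and $\psi^-\lesssim d(z)$. In the same range, $\psi^-\le0$ outside $[0,L]$, and $\psi^-\gtrsim d(z)$ whenever $d(z)$ exceeds a constant $C_1$.
\end{lemma}

\begin{proof}
The matrix with entries $\sum_{e:v\to v'}q(e)\ee^{\zeta\xi(e)}$ is diagonally similar to $\ee^{-\zeta S\Amin}D(S-\zeta S)/\lambda(S)$. For small complex $\zeta$, it has a simple eigenvalue $\ee^{\Lambda(\zeta)}$ with right eigenvector $g_v(\zeta)=1+O(\zeta)$. Here $\Lambda$ is analytic, is real on the real axis, and satisfies $\Lambda(\zeta)=\sigma^2\zeta^2/2+O(\zeta^3)$.

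Fix a constant $K$ and take $\theta=\pi/(L\pm2K)$. For small real $\tau$,
\[
\operatorname{Im}\Lambda(\tau+\mathrm i\theta)=\theta\big(\sigma^2\tau+O(\tau^2+\theta^2)\big).
\]
By the intermediate value theorem, this equals $\beta\theta$ for some $\tau=O(L^{-2})$. With $\zeta=\tau+\mathrm i\theta$, the number $\Lambda(\zeta)-\beta\zeta$ is real and equals $-\beta+O(L^{-3})$. Hence
\[
\psi^\pm(v,z)=\theta^{-1}\operatorname{Im}\big(g_v(\zeta)\ee^{\zeta(z\pm K)}\big)
\]
satisfies~\eqref{eq:eigen}. For $|z|\le2L$, it differs from $\theta^{-1}\sin(\theta(z\pm K))$ by at most a constant $C_0$, which does not depend on $K$ once $L$ is large. Taking $K=B+2C_0+2$ gives the remaining properties.
\end{proof}

\subsection{Transition probabilities in a strip}

For a set $J\subseteq\mathbb R$, define
\[
p_\ell(v,z;J)=\ee^{\beta\ell}\Pr(\text{alive at time }\ell,\ z_\ell\in J).
\]
Estimates of the following kind are standard for independent increments. We prove them for the Markov increments needed here.

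\begin{lemma}\label{lem:strip}
Let $0\le\ell\le2L^3$ and $y,z\in[0,L]$.
\begin{enumerate}
\item[(a)] We have $p_\ell(v,z;\mathbb R)\lesssim L$. If $d(z)>C_1$, then $p_\ell(v,z;\mathbb R)\gtrsim d(z)/L$.
\item[(b)] If $\ell\ge L^2$, then $p_\ell(v,z;[y,y+1])\lesssim d(z)d(y)L^{-3}$.
\item[(c)] For fixed $\delta>0$, the bound in (b) also holds whenever $|z-y|\ge\delta L$, with a constant depending on $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the position where the walk dies, $\psi^+\ge0$ and $\psi^-\le0$. Iterating~\eqref{eq:eigen} therefore gives
\begin{equation}\label{eq:super}
\ee^{\beta\ell}\,\E[d(z_\ell);\text{ alive}]\lesssim d(z).
\end{equation}
It also gives $\ee^{\beta\ell}\E[\psi^-(v_\ell,z_\ell);\text{ alive}]\gtrsim d(z)$ when $d(z)>C_1$, where $v_\ell$ is the vertex at time $\ell$. Since $\psi^-\lesssim L$, part (a) follows.

For (b) and (c), first suppose that $\ell\le\lceil L^2\rceil$. Then $\beta\ell=O(1)$. We use two facts.

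\emph{Escape.} The probability of staying alive for $\lfloor L^2/3\rfloor$ steps is $O(d(z)/L)$. The probability of moving a distance $\delta L/4$ from $z$ while alive, within $\lceil L^2\rceil$ steps, is $O_\delta(d(z)/L)$.

To see this, solve the Poisson equation of the finite chain twice. This gives a martingale $X_t=\xi(e_1\cdots e_t)+O(1)$ with $X_0=0$ and bounded increments, and a second martingale equal to $X_t^2-\sigma^2t+O(1)$. By symmetry, assume $z\le L/2$. We may also assume $d(z)\le\delta L/16$, since otherwise the bounds are trivial. Stop $X_t$ when it leaves $[-d(z)-C,\delta L/8]$, where $C$ is large enough that a lower exit implies death. By optional stopping, an upper exit has probability $O_\delta(d(z)/L)$, and the mean exit time is $O(d(z)L)$. Both claims follow, the first by Markov's inequality with $\delta=1$. They hold equally for the time-reversed chain and for a strip enlarged by a constant.

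\emph{Spreading.} For all $t\ge0$ and real $x$,
\begin{equation}\label{eq:spread}
\Pr\big(\xi(e_1\cdots e_t)\in[x,x+1]\big)\lesssim\frac1{\max\{1,\sqrt t,|x|\}}.
\end{equation}
Indeed, the characteristic function $\chi$ of this sum satisfies $|\chi(\theta)|\lesssim\ee^{-ct\theta^2}$ for $|\theta|\le\theta_0$, by the expansion of $\Lambda$. (For a periodic graph, the other leading eigenvalues are rotations of $\ee^\Lambda$.) Esseen's concentration inequality~\cite{Petrov} bounds the probability of any unit interval by $C\int_{-\theta_0}^{\theta_0}|\chi|$, which is $O(t^{-1/2})$. For large $|x|$ and $t\le x^2$, cut the path in half. One half contributes at least $|x|/3$ in absolute value, which has probability $O(t/x^2)$ from any vertex. Given that half, the other is confined to a unit interval. The resulting bound $O(\sqrt t/x^2)$ proves~\eqref{eq:spread}.

Now cut a surviving path into three pieces. If $\ell=\lceil L^2\rceil$, let the outer pieces have length $\lfloor L^2/3\rfloor$. If $\ell<L^2$ and $|z-y|\ge\delta L$, let them be the shortest prefix and the shortest suffix with displacement at least $\delta L/4$ in absolute value. These do not overlap when $L$ is large.

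By the escape bound, the possible prefixes have total $q$-weight $O(d(z)/L)$. The $q$-weight of a path is comparable to its probability under the reversed chain, so the possible suffixes have total weight $O(d(y)/L)$. Once both are fixed, the displacement of the middle piece lies in a prescribed unit interval. Either this piece has length at least $L^2/3$, or the interval is at distance $\delta L/2-O(1)$ from zero. By~\eqref{eq:spread}, the middle pieces have total weight $O(1/L)$. The product of the three bounds is the desired one.

For $\ell>\lceil L^2\rceil$, apply this result to the last $\lceil L^2\rceil$ steps and~\eqref{eq:super} to the earlier steps.
\end{proof}

\section{Lower Bound on the Average Cost}\label{sec:lower}

We view the survivors of the Viterbi algorithm as a population of paths. The next lemma limits how cheap the best member of a bounded population can be. It assumes nothing about the joint behavior of different members.

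\begin{lemma}\label{lem:pop}
For $0\le t\le n$, let $\mathcal P_t$ be a random nonempty multiset of at most $N'$ paths of length $t$ from $v_0$, adapted to some filtration. Let $\mathcal P_0$ consist of one empty path, and let each member of $\mathcal P_{t+1}$ extend a designated member of $\mathcal P_t$. Suppose that, given the past, the expected number of extensions of a given member by a given edge is at most $\ee^{-R}\kappa_t/\kappa_{t+1}$, for deterministic numbers $\kappa_t\asymp1$. Then, for all large $L$,
\[
\E\min_{\alpha\in\mathcal P_n}\xi(\alpha)\ge n\big(\beta(L)-CL^{-3}-CN'\ee^{-L}\big)-C.
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta(L)$. Let $\psi$ equal $\psi^+$ for $z\in[-B,L+B]$ and $1$ elsewhere, and put $\phi(v,z)=\ee^{-z}\psi(v,z)$. Since $\psi\asymp d$ and $d(z+K)\le(K+1)d(z)$, there is a constant $K$ such that
\[
\phi(v,z+K)\le\tfrac12\phi(v,z)\qquad\text{for all }v,z.
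\]
Let $v(\alpha)$ be the last vertex of $\alpha$, and define
\[
\Phi_t(y)=C_2\kappa_t\sum_{\alpha\in\mathcal P_t}\phi\big(v(\alpha),\xi(\alpha)-y\big),
\qquad U_t=\inf_{y\in\mathbb R}\{\Phi_t(y)-y\}.
\]
Choose the constant $C_2$ so that a single member with $\xi(\alpha)<y$ forces $\Phi_t(y)>2K$.

If $\Phi_t(y)>2K$, replacing $y$ by $y-K$ at least halves $\Phi_t(y)$ and thus lowers $\Phi_t(y)-y$. The infimum may therefore be restricted to those $y$ with $\Phi_t(y)\le2K$. For such $y$, every member has $\xi(\alpha)\ge y$. In particular,
\begin{equation}\label{eq:U}
U_t\ge-\min_{\alpha\in\mathcal P_t}\xi(\alpha).
\end{equation}

Condition on the past at time $t$ and fix such a $y$. Consider a member that ends at $v$, and put $z=\xi(\alpha)-y\ge0$. By~\eqref{eq:xi}, the expected contribution of its extensions to $\Phi_{t+1}(y+\beta)$ is at most
\[
C_2\kappa_t\,\ee^{\beta-z}\sum_{v'}\sum_{e:v\to v'}q(e)\,\psi(v',z+\xi(e)-\beta).
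\]
If $z\le L$, then~\eqref{eq:eigen} shows that this is $1+O(L^{-3})$ times the contribution of the member to $\Phi_t(y)$. If $z>L$, it is $O(\ee^{-L})$. Since $\Phi_t(y)\le2K$, we obtain
\[
\E[U_{t+1}\mid\text{past}]\le\E[\Phi_{t+1}(y+\beta)\mid\text{past}]-y-\beta
\le\Phi_t(y)-y-\beta+CL^{-3}+CN'\ee^{-L}.
\]
Take the infimum over $y$, then take expectations and sum over $t$. The lemma follows from~\eqref{eq:U} and $U_0\le\Phi_0(0)=O(1)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, fix any lag $b$. For large $N$, every synchronous code of length $n$ with an $N$-state decoder has average cost at least
\[
\Amin+\beta(W)/S-CW^{-3}-C/n.
\]
\end{theorem}

\begin{proof}
For each pair (decoder state, channel vertex) reached by a consistent path of length $t$, keep one such path with the least $\xi$. These survivors can be chosen recursively, so that each extends a survivor of the previous step. There are at most $N|\mathcal V|$ of them. There is at least one, because the encoder always finds a consistent path.

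Given $u_1,\ldots,u_{m_t}$, a particular extension of a survivor is consistent with probability $|\F|^{m_t-m_{t+1}}$. Lemma~\ref{lem:pop} therefore applies with $\kappa_t=|\F|^{m_t}\ee^{-Rt}$. Take $L=W$, so that $N\ee^{-L}=(\ln N)^{-3}$. The path chosen by the encoder has $\xi$ at least that of the best survivor, and~\eqref{eq:xi} completes the proof.
\end{proof}

\begin{remark}
Narrowing the strip by one unit raises $\beta(L)$ by an amount of order $L^{-3}$. Balancing this gain against the error $N\ee^{-L}$ produces the term $3\ln\ln N$.
\end{remark}

\section{Optimal Shaping Code Design}\label{sec:design}

Multiplying $N$ by a constant changes $\beta(W)$ by $O(W^{-3})$. We may therefore assume that $N=|\F|^\nu$ and that $N$ is large.

\subsection{Random Linear Decoders}

We use the schedule $m_t=\lfloor rt\rfloor$ and call $t$ an \emph{output time} if $m_t>m_{t-1}$. A \emph{random block} consists of $T=\lceil W^3\rceil$ consecutive steps on which the decoder acts by
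\begin{equation}\label{eq:dec}
s_t=G_t\binom{s_{t-1}}{a_t},\qquad \text{output}=a_t+h_ts_{t-1}\quad\text{at output times}.
\end{equation}
The matrices $G_t\in\F^{\nu\times(\nu+1)}$ and the row vectors $h_t\in\F^\nu$ are uniform. They are independent of each other and of the source.

We will pass a weighted family of consistent paths from one block to the next. Let $I=[\delta W,(1-\delta)W]$, where the small constant $\delta$ is chosen as follows. Suppose that $(1-\delta/2)W\le L\le W$ and that $z\in[0,L]$ is at distance at least $\delta W/2$ from both ends. Parts (a) and (b) of Lemma~\ref{lem:strip} give $p_T(v,z;I)\ge(c-C\delta^2)d(z)/L$, with $c$ and $C$ independent of $\delta$. We fix $\delta$ so small that $T\le2L^3$ and
\begin{equation}\label{eq:first}
p_T(v,z;I)\ge c_0
\end{equation}
for a constant $c_0>0$.

A \emph{cluster at level $Z$} is a finite family of consistent paths $\alpha_i$ of equal length, with final decoder states $s(i)$, weights $\mu_i\ge0$ summing to one, and positions $z_i\in I$, such that
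\begin{equation}\label{eq:cluster}
\xi(\alpha_i)\le Z+z_i,\qquad
\sum_{i,i':\,s(i)=s(i')}\mu_i\mu_{i'}\,\ee^{(z_i+z_{i'})/2}\le W.
\end{equation}
The second condition says that the weight is spread over many states.

\subsection{Renewal of a Cluster}

\begin{lemma}\label{lem:renew}
There is a constant $j_0$ with the following property. Fix a cluster at level $Z$ and an integer $j$ with $j_0\le j\le\delta W/2$. With probability at least $1-C\ee^{-j}$ over the next random block and its source symbols, there is a cluster at level $Z+j+\beta(W-j)T$ at the end of the block.
\end{lemma}

\begin{proof}
Put $L=W-j$ and $\beta=\beta(L)$, and number the times of the block $0,\ldots,T$. Start the walk of a continuation of $\alpha_i$ at position $z_i-j$. Call a continuation $\omega$ of length $T$ \emph{admissible} if its walk stays in $[0,L]$ and ends at a position $z(i,\omega)\in I$. All starting positions, and all points of $I$, are at distance at least $\delta W/2$ from the ends of $[0,L]$.

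Let $m$ be the number of output times in the block. Give each admissible continuation the weight
\[
\mu(i,\omega)=\mu_i\,q(\omega)\,\ee^{\beta T}\,|\F|^m\,\mathbf 1\{\alpha_i\omega\text{ is consistent}\}.
\]
Let $M$ be the sum of these weights. Let $Q$ be the sum of
\[
\mu(i,\omega)\mu(i',\omega')\,\ee^{(z(i,\omega)+z(i',\omega'))/2}
\]
over all ordered pairs with equal final decoder states. We will show that
\begin{equation}\label{eq:moments}
\E M\ge c_0,\qquad \operatorname{Var}M\lesssim\ee^{-j},\qquad \E Q\lesssim W\ee^{-j}.
\end{equation}
The inequalities of Chebyshev and Markov then give $M\ge c_0/2$ and $Q\le(c_0/2)^2W$, except with probability $O(\ee^{-j})$. On this event, the weights $\mu(i,\omega)/M$ and positions $z(i,\omega)$ define the required cluster, because
\[
\xi(\alpha_i\omega)\le Z+j+\beta T+z(i,\omega).
\]
A given continuation is consistent with probability $|\F|^{-m}$, so the first claim of~\eqref{eq:moments} is~\eqref{eq:first}. We prove the other two in four steps.

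\emph{Step 1: Pairs of continuations.}
Fix two continuations. Call a step \emph{tied} if they enter it with equal decoder states and carry equal labels. On a tied step, their outputs and next states agree. On any other step, \eqref{eq:dec} makes their next states equal with probability $1/N$. Independently, at an output time, their outputs agree with probability at most $1/|\F|$.

The times at which the two states agree thus split into disjoint intervals $[t,t']$ whose steps $t+1,\ldots,t'$ are tied. Each interval either starts at time $0$, which requires $s(i)=s(i')$, or starts with a collision of probability $1/N$. We call these \emph{initial} and \emph{collision} intervals. Both continuations are consistent exactly when their outputs agree and equal the source word. Therefore
\begin{equation}\label{eq:pair}
|\F|^{2m}\Pr(\text{both are consistent})\le
\sum_{\mathcal T}N^{-k(\mathcal T)}\prod_{[t,t']\in\mathcal T}|\F|\,\ee^{R(t'-t)}.
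\end{equation}
Here $\mathcal T$ ranges over the families of disjoint intervals on whose steps the labels agree, an initial interval being allowed only if $s(i)=s(i')$. The number of collision intervals is $k(\mathcal T)$. If the final states must also agree, only families whose last interval ends at $T$ occur.

The empty family contributes $(\E M)^2$ to the resulting bound on $\E M^2$. Hence the nonempty families bound the variance.

\emph{Step 2: Summing over paths.}
Divide $[0,L]$ into unit cells, indexed by their integer left ends $x,y$. Let $P(x,J)$ be the supremum of $p_\ell(v,z;J)$ over all $\ell\le T$, all $v$, and all $z$ in cell $x$. Write $P(x,y)$ when $J$ is cell $y$.

Fix $\mathcal T$ and cut both continuations at the endpoints of its intervals. Consider a piece of length $\ell$ on which the two walks move from cells $(x,x')$ to cells $(y,y')$. Outside the intervals, summing $q(\omega)q(\omega')\ee^{2\beta\ell}$ over such pieces gives at most $P(x,y)P(x',y')$.

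On an interval, the two pieces have the same label word, and~\eqref{eq:xi} gives
\[
q(\omega)q(\omega')\,\ee^{(R+2\beta)\ell}\lesssim
\sqrt{q(\omega)\ee^{\beta\ell}}\,\sqrt{q(\omega')\ee^{\beta\ell}}\;\ee^{(x-y)/2}\,\ee^{(x'-y')/2}.
\]
A label word determines at most one path from each vertex. By the Cauchy--Schwarz inequality, the sum over label words is at most a constant times
\begin{equation}\label{eq:tied}
\sqrt{P(x,y)}\,\ee^{(x-y)/2}\cdot\sqrt{P(x',y')}\,\ee^{(x'-y')/2}.
\end{equation}
In the bound for $Q$, the final weights cancel the factors $\ee^{-y/2}$ and $\ee^{-y'/2}$ of the last interval. There we apply Cauchy--Schwarz once to all words for which both walks end in $I$. This replaces~\eqref{eq:tied} by
\begin{equation}\label{eq:last}
\sqrt{P(x,I)}\,\ee^{x/2}\cdot\sqrt{P(x',I)}\,\ee^{x'/2}.
\end{equation}
Each of these bounds is a product of one factor for each walk.

\emph{Step 3: The factors.}
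Put $f(x)=\ee^{-x/4}$ and $\bar f(x)=\ee^{-(L-x)/4}$. Let $x_0$ be any cell containing a starting position. Outside the intervals we use
\begin{align}
\textstyle\sum_yP(x_0,y)\bar f(y)&\lesssim L^{-2},\label{f1}\\
\textstyle\sum_{x,y}f(x)P(x,y)\bar f(y)&\lesssim L^{-3},\label{f2}\\
\textstyle\sum_xf(x)P(x,I)&\lesssim L^{-1}.\label{f3}
\end{align}
On the intervals we use
\begin{align}
\sqrt{P(x_0,y)}\,\ee^{-y/2}&\lesssim L^{-1}f(y),\label{t1}\\
\sqrt{P(x,y)}\,\ee^{(x-y)/2}&\lesssim\ee^{L/2}L^{-3/2}\bar f(x)f(y),\label{t2}\\
\sqrt{P(x,I)}\,\ee^{x/2}&\lesssim\ee^{L/2}L^{-1/2}\bar f(x).\label{t3}
\end{align}

To verify these, note that $\ee^{x/2}=\ee^{L/2}\bar f(x)^2$ and $\ee^{-y/2}=f(y)^2$. The sums $\sum_xd(x)f(x)$ and $\sum_xd(x)\bar f(x)$ are bounded. Lemma~\ref{lem:strip}(c) gives $P(x,y)\lesssim d(x)d(y)L^{-3}$ for $|x-y|\ge\delta W/4$. Summing over $y$ gives $P(x,I)\lesssim d(x)/L$ when $x$ is within $\delta W/8$ of an end of the strip. These estimates yield \eqref{f1}--\eqref{t3} on the stated ranges. In every remaining case, the left side contains a spare factor $f$ or $\bar f$ that is at most $\ee^{-cW}$. The bound $P\lesssim L$ of Lemma~\ref{lem:strip}(a) then suffices.

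\emph{Step 4: Summing over families.}
Put
\[
\eta=\frac{\ee^L}{NL^3}\asymp\ee^{-j}.
\]
Consider first the variance. A family with $k\ge1$ collision intervals and no initial interval uses~\eqref{f1} once, \eqref{t2} $k$ times, \eqref{f2} $k-1$ times, and~\eqref{f3} once, for each walk. Its contribution is at most
\[
C^kN^{-k}\big(\ee^{L/2}L^{-9/2}\big)^{2k}=(C\eta L^{-6})^k.
\]
There are at most $T^{2k}$ such families, so together they contribute at most $(C\eta)^k$.

For a family with an initial interval and $k\ge0$ collision intervals, \eqref{eq:cluster} and the shift by $j$ supply the factor $W\ee^{-j}$. Each walk then uses~\eqref{t1} once, \eqref{f2} and~\eqref{t2} $k$ times each, and~\eqref{f3} once. The contribution is at most $CW\ee^{-j}L^{-4}(C\eta L^{-6})^k$. There are at most $(T+1)T^{2k}$ such families, so together they contribute at most $C\ee^{-j}(C\eta)^k$. Choose $j_0$ so that $C\eta\le1/2$. Summing over $k$ gives $\operatorname{Var}M\lesssim\ee^{-j}$.

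Now consider $Q$. If the last interval is a collision interval, then \eqref{eq:last} and~\eqref{t3} replace the last uses of \eqref{t2} and~\eqref{f3}. This multiplies the bound for one family by $O(L^4)$. The last endpoint is fixed at $T$, which divides our count of families by $T$. These families therefore contribute $O(L\ee^{-j})$. The only other family consists of the initial interval $[0,T]$. For it, we keep $p_T$ in place of $P$ in~\eqref{eq:last}. Lemma~\ref{lem:strip}(b) gives $p_T(v,z;I)\lesssim1$, so by~\eqref{eq:cluster} this family contributes $O(W\ee^{-j})$. This proves~\eqref{eq:moments}.
\end{proof}

\subsection{Optimality of Trellis Shaping}

We divide time into \emph{frames}. Each frame consists of a preamble followed by $\lceil W\rceil$ random blocks. At the start of the preamble, the decoder resets its state to zero. During the preamble, it outputs $a_t$ at output times. At all other times, it stores $a_t$ in the next unused coordinate of its state. The preamble ends when $\nu$ symbols have been stored, which takes $O(W)$ steps. This random decoder is linear, and its law depends only on $\F$, $r$, and $N$.

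On a complete channel, every source word has a consistent path, because the label at an output time can be chosen to produce any output. In each frame, the encoder sends the cheapest consistent continuation from the current vertex.

\begin{theorem}\label{thm:linear}
Fix $\F$, $r\in(0,1)$, and $N=|\F|^\nu$, and let the source be uniform. With probability one, the random linear decoder has the following property. For every complete cost-diverse channel over $\F$ on which the rate $r\ln|\F|$ corresponds to some $S>0$, the long-run average cost is at most
\[
\Amin+\beta(W)/S+CW^{-3},
\]
provided that $N\ge N_0$. The constants $C$ and $N_0$ depend on the channel and the rate.
\end{theorem}

\begin{proof}
Fix a channel, a frame of length $n_0\asymp W^4$, and its starting vertex. We measure paths from the start of the frame. After the preamble, there are $N$ consistent paths with distinct decoder states. Give each the weight $1/N$ and the position $W/2$. Since $\ee^{W/2}/N\le W$, they form a cluster at level $O(W)$.

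In each block, use the least $j$ for which the construction in Lemma~\ref{lem:renew} succeeds. Given the past, this index has an exponential tail. The level rises by
\[
j+\beta(W-j)T\le\beta(W)T+Cj.
\]
The probability that all allowed indices fail in some block of the frame is $O(W\ee^{-\delta W/2})$. In that event, any consistent path has $\xi=O(n_0)$. Otherwise, a member of the final cluster has $\xi$ at most the final level plus $W$. The least $\xi$ of a consistent path thus has expectation at most
\begin{equation}\label{eq:frame}
\lceil W\rceil\big(\beta(W)T+C\big)+CW\le n_0\big(\beta(W)+CW^{-3}\big).
\end{equation}
By~\eqref{eq:xi}, the claimed bound holds for this frame and starting vertex, on average over the decoder.

It remains to obtain one decoder for all channels. Let $Y_{k,v}$ be the expected cost of frame $k$ from vertex $v$, given the decoder, and put $Y_k=\max_vY_{k,v}$. Theorem~\ref{thm:lower} gives a deterministic lower bound on every $Y_{k,v}$ that is within $O(n_0W^{-3})$ of our upper bound on $\E Y_{k,v}$. Summing the nonnegative excesses over $v$ gives
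\[
\E Y_k\le n_0\big(\Amin+\beta(W)/S+CW^{-3}\big).
\]
For fixed $N$, the $Y_k$ are independent and bounded. By the strong law of large numbers, the averages of $Y_k-\E Y_k$ tend to zero almost surely. This holds simultaneously for the countably many complete channels with rational costs. Changing each edge cost by at most $\epsilon$ changes $Y_k$ and $\E Y_k$ by at most $n_0\epsilon$. The convergence therefore extends to all real costs.
\end{proof}

\begin{remark}
The encoder is a Viterbi search on at most $N|\mathcal V|$ nodes per step. Its look-ahead, and the propagation of any error in the decoder, are limited to one frame of $O((\ln N)^4)$ symbols.
\end{remark}

\subsection{Channels with Forbidden Sequences}

On an incomplete channel, a coset may contain no path. We handle this rare event with an escape mode. The resulting decoder need not be linear.

\begin{theorem}\label{thm:general}
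For a uniform source, a cost-diverse channel, and $S>0$, there is a constant $b_0$ such that $A(N)\le\Amin+\beta(W)/S+O(W^{-3})$ for $b\ge b_0$.
\end{theorem}

\begin{proof}
Since $R<\ln\lambda(0)$, there are integers $\ell$ and $k\ge r\ell+2$ such that at least $|\F|^{k+1}$ closed paths of length $\ell$ start at $v_0$. Fix $|\F|^{k+1}$ of them and call them \emph{loops}. A loop carries one side symbol and up to $k$ source symbols. A loop ending at time $t$ carries as many source symbols as it can without taking their total beyond $\lfloor rt\rfloor$.

Each frame starts at $v_0$ with a loop whose side symbol announces the mode. In the \emph{normal} mode, the side symbols of the next $\nu$ loops fill the decoder state. Then come $\lceil W\rceil$ random blocks and a path back to $v_0$. The return path has a prescribed bounded length, chosen so that the elapsed time is a multiple of $\ell$. Such a path exists because $\ell$ is a multiple of the period of the graph. A fixed number of closing loops clears the backlog of source symbols from the return path. In the \emph{escape} mode, the entire frame consists of loops.

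Both modes decode the same number of source symbols per frame, and the number decoded by time $t$ is always $rt+O(1)$. A bounded output buffer makes the decoder follow one schedule, with some lag $b_0$. The mode, the current loop, and the buffer multiply the number of states by a constant.

In the normal mode, the opening loops again give a cluster at level $O(W)$. Lemma~\ref{lem:renew} does not use completeness. The encoder takes the escape mode only if all indices $j$ fail in some block, so~\eqref{eq:frame} holds as before. Fix matrices that do at least as well as the average, and rescale $N$ by a constant.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Trellis Quantization and Tree Search}\label{sec:quant}

In this section the channel has one vertex, and the edge labeled $a$ has cost $w(a)$, where $w$ is not constant.

\subsection{Trellis Quantization}

Let the source be uniform on $\F$, and let $w(u-\hat u)$ be the distortion of reproducing $u$ as $\hat u$. At rate $\ln|\F|-R$, the distortion-rate function equals $\Amin$. An \emph{$N$-state trellis quantizer} has a time-varying reproduction machine with at most $N$ states at each time. At step $t$, the machine reads $m_t-m_{t-1}$ index symbols from $\F$ and emits $\hat u_t$, where $|m_t-(1-r)t|\le b$. The encoder, which selects the index symbols, is arbitrary.

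\begin{theorem}\label{thm:quant}
For this source and distortion measure, $S>0$, and fixed $b\ge1$, the least long-run expected distortion of an $N$-state trellis quantizer is
\[
\Amin+\frac{\pi^2\sigma^2}{2SW^2}+O(W^{-3}).
\]
A linear trellis attains this estimate.
\end{theorem}

\begin{proof}
For each reachable state, keep the error sequence $u-\hat u$ of least cost. Each survivor has $|\F|^{m_{t+1}-m_t}$ outgoing branches, and the next error symbol on each branch is uniform. Lemma~\ref{lem:pop} applies with $\kappa_t=|\F|^{t-m_t}\ee^{-Rt}$ and $L=W$. This gives the lower bound.

For the upper bound, let $H$ be the linear map computed by the decoder of Theorem~\ref{thm:linear}. It is onto, so $Hu$ is uniform. Take the cheapest word $a$ with $Ha=Hu$, and put $\hat u=u-a$. Its distortion is the cost of $a$. Since $H\hat u=0$, the symbol $\hat u_t$ at an output time is determined by the decoder state. Hence an $N$-state machine generates $\hat u$ from its symbols at the other times, of which there are $t-\lfloor rt\rfloor$ by time $t$.
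\end{proof}

\begin{example}
For fair bits under Hamming distortion at rate $1/2$ bit per symbol, $\Amin\approx0.110$ and $\pi^2\sigma^2/(2S)\approx1.01$.

For energy costs, the Gaussian values $\sigma^2=S\Amin=1/2$ turn the leading term into a loss of about $21.4/W^2$~dB. At $N=256$, this is $0.19$~dB, close to the $0.21$~dB reported in~\cite{MF}. This comparison is only an illustration, since our theorems are asymptotic and concern fixed finite alphabets.
\end{example}

\subsection{Tree Search}

Now let $\F$ be any finite set. Give the branches of an infinite $g$-ary tree independent uniform labels from $\F$. The $M$-algorithm~\cite{JA}, run with $N$ paths, extends its current paths by one level and retains the $N$ cheapest. This is the $N$-particle branching random walk of~\cite{BD,BG}, with displacement $w(a)$ for uniform $a$. Section~\ref{sec:walk} and Lemma~\ref{lem:pop} do not use the field structure.

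\begin{theorem}\label{thm:tree}
Let $g\ge2$, and suppose that $\ln(|\F|/g)=R$ for some $S>0$. Let $Y_n$ be the least cost retained at depth $n$. Then the upper and lower limits of $\E Y_n/n$ both equal
\[
\Amin+\frac{\pi^2\sigma^2}{2SW^2}+O(W^{-3})\qquad(N\to\infty).
\]
\end{theorem}

\begin{proof}
A path has on average $g/|\F|=\ee^{-R}$ extensions with a given label. Lemma~\ref{lem:pop}, with $\kappa_t=1$, gives the lower bound.

The $M$-algorithm is at least as good as any other rule that retains at most $N$ paths without seeing future labels. To see this, couple the two searches by giving their $i$th cheapest paths the same outgoing labels. By induction, the $i$th cheapest path of the $M$-algorithm is never the more expensive one.

We use the following comparison rule in each frame. Start from the cheapest path and keep all its descendants for $\lfloor\log_gN\rfloor$ steps, assigning them distinct states in $\{1,\ldots,N\}$. There are at least $N/g$ of them, so they form a cluster at level $O(W)$. For the next $\lceil W\rceil$ blocks of $T$ steps, send each branch to an independent uniform state and retain the cheapest path in each state. This is the Viterbi algorithm on a random trellis with $g$ branches per state.

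In the proof of Lemma~\ref{lem:renew}, replace $|\F|^m\mathbf 1\{\alpha_i\omega\text{ is consistent}\}$ by $\ee^{RT}$ times the number of trellis paths from $s(i)$ with label word $\omega$. This quantity has mean one. In the product of two such quantities, a step on which both paths use the same branch requires equal states and labels, and it contributes the factor $\ee^{2R}g/|\F|=\ee^R$. A step on different branches contributes at most $\ee^{2R}(g/|\F|)^2=1$, and the next states then agree with probability $1/N$. Thus the right side of~\eqref{eq:pair} again bounds the expected product. Steps 2--4 and the bound~\eqref{eq:frame} apply unchanged, and they give the upper bound.
\end{proof}

\end{document}
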